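\documentclass[aps,prx,reprint,nofootinbib]{revtex4-1}
\usepackage{amsmath,amssymb,amsthm,bm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem*{corollary}{Corollary}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\Ks}{K_{\rm s}}
\newcommand{\Kn}{K_{\rm n}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\begin{document}

\title{Inferring a lattice network at its critical point:\\ the inverse covariance stays summable}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A standard way to infer a network is to invert the covariance matrix of the signals at its nodes. In Maximum Caliber, this is the Linear Coupling approximation, and it is derived for weak interactions. We study it at all interaction strengths, for homogeneous nearest-neighbor networks on $\Z^d$, $d\ge2$, that are excitatory or have a unique infinite-volume state. We prove that the inferred couplings are absolutely summable, even at critical points where the correlations are not. After normalization, the bound depends only on $d$. This establishes the Ornstein--Zernike hypothesis of a summable direct correlation function for the critical three-dimensional Ising model. When the neighbor coupling is positive semidefinite in time, we also show that no false link outweighs a true one, and that the false links are nonnegative and isotropic up to an explicit remainder.
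\end{abstract}

\maketitle

\section*{Learning the wiring of a network whose correlations are long-ranged}

Suppose you record from a sheet of neurons that is poised at a critical point. Each cell talks only to its neighbors, yet it is correlated with cells arbitrarily far away. You invert the covariance matrix, hoping to strip out the indirect correlations. Does that work, or do the long-range correlations come back as a mass of false links?

Weistuch, Agozzino, Mujica-Parodi and Dill \cite{WAMD} derived this inversion for dynamical signals from Maximum Caliber (Max Cal), extending the static method of Ref.~\cite{KR}. They call it \emph{Linear Coupling}. Their error bound is for weakly correlated Gaussian agents, but their simulations suggest that the method remains usable near criticality. Other evidence is mixed. Mean-field inversions are seen to degrade near phase transitions \cite{NB}, while Cocco and Monasson argue that inverse problems stay local when correlations do not \cite{CM}. Efficient learning methods with guarantees at all coupling strengths use more than pair correlations \cite{JSVLM}.

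The same question has a long history in physics. Up to sign, the off-diagonal inverse covariance is the \emph{direct correlation function}. Ornstein and Zernike based their 1914 theory of critical opalescence on the hypothesis that it stays short-ranged at the critical point \cite{OZ}. Scaling theory predicts that its second moment can diverge there, but that it remains summable, with a positive tail $r^{-d-2+\eta}$ \cite{Fisher}. Rigorous Ornstein--Zernike theory has been developed away from criticality \cite{PL,CIV}. The lace expansion reaches the critical point, but only in perturbative settings above four dimensions \cite{Sakai}. We know of no earlier proof of summability for the critical three-dimensional Ising model.

Here, we prove it, for the Ising model and for a large class of Max Cal lattice networks. The physical input is reflection positivity \cite{FILS}. Its spectral representations are classical \cite{GJ}, and were used in Ref.~\cite{ADC} to obtain monotonicity and gradient bounds for Ising correlations. Taken one mirror at a time, they control signed sums of the inferred couplings over planes, but not sums of absolute values. We combine all the mirrors of the cube by analytic continuation in several variables.

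That tool comes from Euclidean field theory \cite{OS}, as does the idea that analyticity can force covariance \cite{BEG}. We also recall an informal statement, for which we have no reference, that an exactly scale-invariant kernel must be isotropic if it is reflection positive in all of these mirrors. We claim no priority for that mechanism. What we need, and prove, is a quantitative lattice version that assumes no scaling limit.

\section*{The problem}

The nodes are the points $x\in\Z^d$, with $d\ge2$. Node $x$ emits a trajectory $v_x\in\{-1,1\}^T$. Constraining the means and two-time correlations gives the Max Cal distribution \cite{WAMD}. For homogeneous nearest-neighbor wiring, it is
\begin{equation}
P\propto\exp\Big[\sum_x\big(h\cdot v_x+\tfrac12v_x^{\top}\Ks v_x\big)+\sum_{\{x,y\}}v_x^{\top}\Kn v_y\Big],
\label{eq:model}
\end{equation}
where the last sum is over neighboring pairs. The bias $h\in\R^T$ is arbitrary. The self-coupling $\Ks$ and the neighbor coupling $\Kn$ are real symmetric $T\times T$ matrices, so all time lags are allowed.

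To define the infinite network, clamp all signals outside a finite set $\Lambda$ to $+1$. \emph{We assume throughout that the distribution has a limit as $\Lambda\uparrow\Z^d$, independent of how $\Lambda$ grows.} This holds if the infinite-volume Gibbs state is unique. By the FKG inequality, it also holds for every \emph{excitatory} network (all couplings nonnegative), at any bias and strength \cite{FV}.

The data are the matrices $C_x(t,s)=\mathrm{Cov}(v_0(t),v_x(s))$. Lattice symmetry gives $C_x=C_{-x}=C_x^{\top}$. Methods B shows that their Fourier transform $\hat C(k)$ is continuous and has a bounded inverse, except possibly at $k=0$ and $k=\bm\pi=(\pi,\dots,\pi)$. Put
\begin{equation}
Q_x=\int_{[-\pi,\pi]^d}e^{ik\cdot x}\,\hat C(k)^{-1}\frac{dk}{(2\pi)^d}.
\end{equation}
This is the limit of the inverse covariance of a growing window of nodes. The Linear Coupling estimate is
\begin{equation}
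K'_x=-Q_x,\qquad x\ne0 .
\end{equation}
Any nonzero $K'_x$ with $|x|>1$ is a false link.

Below, $|x|$ is the Euclidean norm. The letter $A$ denotes constants that depend only on $d$ and on any subscripts shown, and $\asymp$ means equality up to constant factors.

\section*{The inferred couplings are summable}

\begin{theorem}\label{thm:sum}
For every network as above, and all times $t,s$,
\begin{equation}
\sum_{x\neq0}|K'_x(t,s)|\le A\sqrt{Q_0(t,t)\,Q_0(s,s)} .
\label{eq:sum}
\end{equation}
\end{theorem}

Dividing $K'_x(t,s)$ by the square root gives a partial correlation. So the total partial correlation of one node at time $t$ with all other nodes at time $s$ is bounded by a constant. That constant does not involve the couplings, the bias, $T$ or the correlation length.

The right side of Eq.~\ref{eq:sum} does not blow up at a transition. The number $1/Q_0(t,t)$ is the error variance of the best linear predictor of $v_0(t)$, which is at least its mean conditional variance. Hence $Q_0(t,t)\le\cosh^2B$, where $B$ bounds the local field. In particular, the sum over nodes that Ref.~\cite{WAMD} uses to infer the biases converges absolutely at criticality.

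\section*{The shape and sign of the false links}

Fix a nonzero test waveform $u\in\R^T$, and write
\begin{equation}
f(k)=u^{\top}\hat C(k)^{-1}u,\qquad \kappa(x)=u^{\top}K'_xu .
\end{equation}
For $r\ge1$, let $\gamma_0(r)=f(e_1/r)$ and $\gamma_\pi(r)=f(\bm\pi+e_1/r)$. These are the inverse susceptibilities to uniform and to checkerboard fields of spatial extent $r$.

\begin{theorem}\label{thm:shape}
There are nonnegative, nonincreasing functions $\nu_0$ and $\nu_\pi$ such that, for $x\neq0$ and $r=|x|$,
\begin{equation}
\kappa(x)=\nu_0(r)+(-1)^{x_1+\dots+x_d}\,\nu_\pi(r)+E(x).
\end{equation}
For every $\epsilon\in(0,1)$, the terms obey
\begin{align}
&\nu_0(r)\le Ar^{-d}\gamma_0(r),\qquad \nu_\pi(r)\le Ar^{-d}\gamma_\pi(r),\nonumber\\
&|E(x)|\le A_\epsilon\, r^{-d-2+\epsilon}\,\big[\gamma_0(r)+\gamma_\pi(r)\big].
\end{align}
If $\Kn$ is positive semidefinite, the same holds with $\nu_\pi$ and $\gamma_\pi$ replaced by zero.
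\end{theorem}

The condition $\Kn\succeq0$ holds, for example, for a positive coupling that decays exponentially with lag. In that case, any inhibition in $\kappa$ must come from the remainder $E$. The true links can also be read off by ranking.

\begin{theorem}\label{thm:rank}
Suppose $\Kn\succeq0$ and $\kappa$ is not identically zero. Then $\kappa(e_1)>|\kappa(x)|$ whenever $|x|>1$.
\end{theorem}

Theorem~\ref{thm:shape} rests on the fact that long wavelengths barely see the lattice, at any coupling strength.

\begin{theorem}\label{thm:iso}
For $0<|k|\le1/2$,
\begin{equation}
\big|\log f(k)-\log f(|k|e_1)\big|\le36(d-1)|k|^2 .
\end{equation}
\end{theorem}

\section*{Inverting the critical Ising network}

Take $T=1$ and $\Kn=\beta>0$. This is the Ising ferromagnet. It can also be read dynamically: a planar sheet of nodes, run for infinite time with a lag-one self-coupling equal to the neighbor coupling, is the case $d=3$. Let $\chi_r=\sum_{|y|\le r}C_y$. ``Critical'' means $h=0$ and $\beta=\beta_c$.

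\begin{corollary}
\emph{(a)} For $d\ge3$ and all $\beta>0$ and $h$,
\begin{equation}
|K'_x|\le\frac{A}{|x|^{d}\chi_{|x|}},\qquad K'_x\ge-\frac{A_\epsilon}{|x|^{d+2-\epsilon}\chi_{|x|}} .
\end{equation}
At the critical point, $|K'_x|\le A|x|^{-d-1}$.

\emph{(b)} Let $d\geq2$, and suppose $\chi_r\asymp r^{2-\eta}$ with $0<\eta<2$. Then for all large $x$, $K'_x$ is positive and $K'_x\asymp|x|^{-d-2+\eta}$. For the critical model in $d=2$, this gives $K'_x\asymp|x|^{-15/4}$ unconditionally.

\emph{(c)} Let $d\ge3$, at the critical point. Invert the covariance of only the nodes with $|x|\le R$, where $R\geq1$. The row belonging to the origin is within $A/R$ of $(Q_x)$ in $\ell^2$.

\emph{(d)} Let $d\ge3$, at the critical point. There is a decreasing function $g$ with $C_x=g(|x|)\,[1+O(|x|^{-1+\epsilon})]$ for every $\epsilon>0$. Moreover, $C_x/C_y\to1$ as $|x|\to\infty$ with $|x|-|y|$ bounded.
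\end{corollary}

Part (b) is the tail predicted by scaling theory. Part (c) says that a finite patch of recordings is enough to approximate the inversion, although the correlation length is infinite. Part (d), the asymptotic isotropy of the correlations themselves, is a by-product. The proofs are in Appendix~\ref{app:ising}.

\section*{When these results apply}

Theorems \ref{thm:sum}--\ref{thm:iso} use only cubic symmetry, reflection positivity, and a positive lower bound on the covariance. They carry over to any covariance with these properties. There, positivity for reflections between lattice planes replaces the condition $\Kn\succeq0$.

The results have three limits. First, they concern exact correlations on homogeneous infinite lattices. They do not cover disordered wiring, such as the random neural network simulated in Ref.~\cite{WAMD}. Second, they bound and describe the false links, but do not say that the strengths inferred for the true links are unbiased. Third, we have not proved that every false link of a ferromagnet is nonnegative, since $E$ could exceed $\nu_0$. In three dimensions, strict positivity at large distances is conditional on the hypothesis in part (b). Summability needs no such hypothesis.

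\section*{Conclusions}

On the lattice networks studied here, a critical point does not flood Linear Coupling with false links. Their total weight stays bounded through the transition. For Ising networks in three or more dimensions, the bound on a false link at distance $r$ even improves as the susceptibility at that scale grows.

\section*{Methods}

\subsection{Two facts from complex analysis}

\emph{Fact 1 (Herglotz representation \cite{SSV}).} Let $F$ be holomorphic on $\re w>0$, real for real $w$, with $\re F\ge0$. Then $wF(w)=\Phi(w^2)$, where
\begin{equation}
\Phi(s)=b_0+b_1s+\int_{(0,\infty)}\frac{s}{s+m^2}\,\sigma(dm),
\label{eq:cbf}
\end{equation}
with $b_0,b_1\ge0$ and $\sigma$ a positive measure. It follows that, for $0<s\le s'$ and $n\geq1$,
\begin{equation}
\Phi(s)\le\Phi(s')\le\frac{s'}{s}\Phi(s),\quad s^n|\Phi^{(n)}(s)|\le n!\,\Phi(s).
\label{eq:cbfbounds}
\end{equation}

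\emph{Fact 2 (cross, or flat tube, theorem \cite{JP}).} Let $H$ be a continuous real function on $(0,\infty)^n$. Suppose that in each variable, with the others fixed and real, $H$ continues holomorphically to the right half-plane with $|\im H|\le\pi$. Then $H$ continues holomorphically to $\{\sum_j|\arg z_j|<\pi/2\}$, with $|\im H|\le\pi$ there. The bound follows because this extension preserves the supremum norms of $e^{\pm iH}$.

\subsection{From mirrors to analytic continuation}

Call $e=\pm e_i$ and $e=\pm e_i\pm e_j$ ($i\neq j$) the \emph{mirror normals}, and put $a_e(k)=k\cdot e/|e|^2$. Call $0$ and $\bm\pi$, modulo $2\pi\Z^d$, the \emph{singular points}. At these points every $a_e$ lies in $\pi\Z$. Let $\delta(k)$ be the sup-norm distance to the singular points, capped at $1$.

\begin{lemma}\label{lem:span}
The mirror normals $e$ with $\mathrm{dist}(a_e(k),\pi\Z)\ge\delta(k)/4$ span $\R^d$.
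\end{lemma}

\begin{proof}
By symmetry, take $k\in[0,\pi]^d$. If some $k_i$ lies in $[\delta/2,\pi-\delta/2]$, use $e_i$ and all the $e_i+e_j$. Otherwise, each coordinate is within $\delta/2$ of $0$ or of $\pi$, and both kinds occur. Then use all $e_i\pm e_j$ with $k_i$ near $\pi$ and $k_j$ near $0$.
\end{proof}

Let $S$ be the matrix spectral measure of $C$, extended periodically to $\R^d$.

\begin{lemma}\label{lem:rp}
\emph{(i)} Away from the singular points, $S$ has a continuous density $\hat C\succeq cI$, for some model-dependent $c>0$.

\emph{(ii)} On any line parallel to a mirror normal $e$, view $f$ as a function of $a=a_e(k)$. Then $f/\sin a$ continues from $(0,\pi)$ to the strip $0<\re a<\pi$, with positive real part.

\emph{(iii)} If $\Kn\succeq0$, then (i) also holds near $\bm\pi$. On any line parallel to $e_j$, the function $f/w$ of $w=\sin(k_j/2)$ continues to $\re w>0$, with positive real part.
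\end{lemma}

\begin{proof}
\emph{Reflection positivity.} Let $\theta$ be the reflection in the plane $x\cdot e=0$. No link jumps over this plane. So in a symmetric finite volume, the two sides are independent mirror copies once the nodes on the plane are fixed. Passing to the limit, and writing $C^u=u^{\top}Cu$, the kernel $C^u_{x-\theta y}$ is positive semidefinite on the half-space $x\cdot e\ge0$.

Use coordinates $(a,p)$ for $k$, with $p$ transverse to $e$. For $e=e_1$, take $k=(a,p)$. For $e=e_1+e_2$, take $k=(a+p_1,a-p_1,p_2,\dots)$. The measure $S^u=u^{\top}Su$ is $2\pi$-periodic in each new coordinate. Call its Fourier coefficients $\tilde C(n,y)$.

In the diagonal case, $\tilde C$ equals $C^u_x$ at $(n,y)=(x_1+x_2,x_1-x_2,x_3,\dots)$ and vanishes when $n+y_1$ is odd. The two parity classes therefore decouple, and a shift of $y_1$ maps one to the other. So in both cases, $\tilde C(n+n',y-y')$ is a positive semidefinite kernel on $n,n'\ge0$.

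\emph{Spectral representation.} Let $\varphi(p)\ge0$ be continuous and periodic. Let $c_n=c_{-n}$ be the Fourier coefficients of the measure $\int\varphi(p)S^u(da,dp)$ on the circle. If $\varphi$ is the squared modulus of a trigonometric polynomial, the matrix $(c_{n+n'})_{n,n'\ge0}$ is positive semidefinite. The same holds for general $\varphi$ by uniform approximation.

The $c_n$ are bounded, so Hamburger's theorem gives $c_n=\int_{[-1,1]}\lambda^{|n|}\mu(d\lambda)$ for a positive measure $\mu$. On $0<a<\pi$, the density on the circle is therefore a positive mixture of the Poisson kernels
\[
P_\lambda(a)=\frac{1-\lambda^2}{1+\lambda^2-2\lambda\cos a},\qquad|\lambda|<1 .
\]
With $z=\tan(a/2)$ and $b=(1-\lambda)/(1+\lambda)$, these satisfy
\begin{equation}
P_\lambda(a)\sin a=\frac{2}{z/b+b/z},\qquad |P_\lambda'|\le\frac{2P_\lambda}{|\sin a|}.
\label{eq:poisson}
\end{equation}
The map $a\mapsto z$ takes the strip onto the right half-plane, so the first expression has positive real part there.

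\emph{Continuity.} By Eq.~\ref{eq:poisson}, the distributions $2S^u/|\sin a|\pm\partial_aS^u$ are nonnegative on nonnegative product test functions, away from $a\in\pi\Z$. Convolving with a product mollifier shows that they are nonnegative distributions.

By Lemma~\ref{lem:span}, we get $|\nabla S^u|\le LS^u$ near each nonsingular point, for some finite $L$. Mollifications of $S^u$ obey the same inequality and have bounded mass. They are thus locally bounded and uniformly Lipschitz, and $S^u$ has a continuous density. Polarization in $u$ gives $\hat C$.

Given the odd nodes, the even nodes are independent, with covariances bounded below. The same is true with the roles exchanged. Hence $C\succeq cI$ as a quadratic form, which proves (i).

\emph{Inversion.} Let $\varphi$ shrink to a point mass. By Vitali's theorem, $\sin a\;u^{\top}\hat Cu$ continues to the strip with nonnegative real part, on every line. The real part is strictly positive by the minimum principle. By polarization, $M=\sin a\;\hat C$ continues to a complex symmetric matrix whose Hermitian part $\re M$ is positive definite. The Hermitian part of $M^{-1}$ is $M^{-1}(\re M)(M^{-1})^*$, which is also positive definite. Since $f/\sin a=u^{\top}M^{-1}u$, this proves (ii).

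\emph{Semidefinite coupling.} If $\Kn\succeq0$, then $\exp(v^{\top}\Kn v')$ is a positive semidefinite kernel. This gives reflection positivity in the planes $x_j=-1/2$ as well \cite{FILS}. So for $e=e_j$, the matrix $(c_{n+n'+1})$ is positive semidefinite, and $\mu$ lives on $[0,1]$. For $0\le\lambda<1$ and $0<a<2\pi$, we have $|P'_\lambda|\le|\cot(a/2)|P_\lambda$. Also,
\[
wP_\lambda=\frac{1-\lambda^2}{(1-\lambda)^2/w+4\lambda w}
\]
has positive real part for $\re w>0$. Repeating the last two steps, with the coordinate directions near $\bm\pi$, proves (iii).
\end{proof}

We can now justify the definition of $Q$. Let $C_\Lambda$ be the covariance of a finite window, and let $\xi$ be supported in $\Lambda$. Then $\xi^{\top}C_\Lambda^{-1}\xi$ is the maximum of $2\xi^{\top}\omega-\omega^{\top}C\omega$ over $\omega$ supported in $\Lambda$. As $\Lambda$ grows, this increases to $(2\pi)^{-d}\int\hat\xi^*\hat C^{-1}\hat\xi\,dk$. Indeed, the maximizer $\hat C^{-1}\hat\xi$, set to zero at the singular points, can be approximated by trigonometric polynomials in $L^2(\mathrm{tr}\,S)$.

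\subsection{Smoothness at every scale}

Put $H=\log f$. Both $\sin a$ and $f/\sin a$ have positive real part in the strip. So $H$ continues there with $|\im H|\le\pi$. By symmetry and periodicity, the same holds in every strip $n\pi<\re a_e<(n+1)\pi$.

\begin{lemma}\label{lem:smooth}
For every multi-index with $|\alpha|\ge1$, $|\partial^\alpha H(k)|\le A_\alpha\,\delta(k)^{-|\alpha|}$. If $\Kn\succeq0$, then $\bm\pi$ may be removed from the singular points in the definition of $\delta$.
\end{lemma}

\begin{proof}
Choose a basis $e^1,\dots,e^d$ from Lemma~\ref{lem:span}, and consider $H(k+\sum_ls_le^l)$ for $|s_l|<\ell$. Take $\ell$ to be a small multiple of $\delta(k)$, depending only on $d$. This function continues in each $s_l$ separately to the disc $|s_l|<\ell$.

Map each disc to the right half-plane by $(\ell+s_l)/(\ell-s_l)$, and apply Fact 2. The function is then holomorphic, with $|\im H|\le\pi$, on a polydisc of radius $\delta(k)/A$. Interior estimates for the harmonic function $\im H$, together with the Cauchy--Riemann equations, give the bounds.

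If $\Kn\succeq0$, Lemma~\ref{lem:rp}(iii) continues $H$ in each $k_j$ to $0<\re k_j<2\pi$, again with $|\im H|\le\pi$. Near $\bm\pi$, use these coordinates instead.
\end{proof}

In particular, all values of $f$ at distance at least $1/8$ from the singular points are comparable. Since $f>0$, they are at most $A$ times its mean, which is $u^{\top}Q_0u$.

\subsection{Rotating by a complex angle}

Here we prove Theorem~\ref{thm:iso}. Fix $k_3,\dots,k_d$ and $0<\rho\le1/2$, and put
\[
\psi(\theta)=H(\rho\cos\theta,\rho\sin\theta,k_3,\dots,k_d).
\]
By cubic symmetry, $\psi$ has period $\pi/2$. We show that it continues to the strip $|\im\theta|<\phi_0$, where $\cosh^2\phi_0=1/\rho$.

Write $k_j=a_j+ib_j$ for $j=1,2$, with $0<a_j<\pi$. The argument of $\tan(k_j/2)$ has tangent $\sinh b_j/\sin a_j$. Apply Fact 2 in the variables $\tan(k_1/2)$ and $\tan(k_2/2)$. It continues $H$, with $|\im H|\le\pi$, to the domain
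\begin{equation}
\sinh|b_1|\,\sinh|b_2|<\sin a_1\,\sin a_2 .
\label{eq:domain}
\end{equation}

Now take $(k_1,k_2)=\rho\,(\cos(\theta+i\phi),\sin(\theta+i\phi))$, with $0<\theta<\pi/2$ and $|\phi|<\phi_0$. Then $a_1,a_2>0$, and
\begin{align*}
&b_1^2+b_2^2\le a_1^2+a_2^2=\rho^2\cosh^2\phi\le\rho,\\
&|b_1b_2|/(a_1a_2)=\tanh^2\phi\le1-\rho .
\end{align*}
Use $\sinh b\le be^{b^2/6}$ for $b\geq0$, and $\sin a\ge ae^{-a^2/5}$ for $0\le a\le1$. The ratio of the two sides of Eq.~\ref{eq:domain} is then at most $(1-\rho)e^{\rho/2}<1$. So $\psi$ continues to the part of the strip lying over $(0,\pi/2)$.

The diagonal mirrors cover the endpoints of this interval. Their coordinates are
\[
\Big(\frac{k_1-k_2}2,\frac{k_1+k_2}2\Big)=\frac{\rho}{\sqrt2}\Big(\cos(\theta+\tfrac\pi4),\sin(\theta+\tfrac\pi4)\Big).
\]
The same argument applies to them, and the smaller radius only helps. It continues $\psi$ over $(-\pi/4,\pi/4)$. These two rectangles and their translates by multiples of $\pi/2$ cover the strip. The continuations agree on overlaps, since they agree at real points.

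Expand $\psi(\theta)=\sum_n\psi_ne^{4in\theta}$. The $n$th Fourier coefficient of $\im\psi(\theta+i\phi)$ is $i\psi_n\sinh(4n\phi)$. Hence $|\psi_n|\le\pi/\sinh(4|n|\phi_0)$ for $n\ne0$. Since $e^{-4\phi_0}\le\rho^2$,
\[
\max\psi-\min\psi\le4\sum_{n\ge1}|\psi_n|\le\frac{8\pi\rho^2}{(1-\rho^2)(1-\rho^4)}\le36\rho^2 .
\]
Finally, $d-1$ rotations in coordinate planes carry $k$ to $|k|e_1$, each with $\rho\le|k|$. This proves Theorem~\ref{thm:iso}.

\subsection{Back to the nodes}

Here we prove Theorems~\ref{thm:shape} and~\ref{thm:sum}.

\emph{The radial profile.} On the axis $k=ae_1$, apply Fact 1 to $f/\sin a$ in the variable $w=2\tan(a/2)$. This gives
\[
f(ae_1)=\cos^2(a/2)\;\Phi\big(4\tan^2(a/2)\big),
\]
with $\Phi$ as in Eq.~\ref{eq:cbf}. By Eq.~\ref{eq:cbfbounds} and Methods C,
\begin{equation}
\gamma_0(r)\asymp\Phi(r^{-2})\le\Phi(1)\le A\,u^{\top}Q_0u .
\label{eq:gamma}
\end{equation}

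Define $G$ by $f(k)=\Phi(|k|^2)e^{G(k)}$. Theorem~\ref{thm:iso} and Eq.~\ref{eq:cbfbounds} give $|G|\le A|k|^2$ for $|k|\le1/2$. Lemma~\ref{lem:smooth} and Eq.~\ref{eq:cbfbounds} give $|\partial^\alpha G|\le A_\alpha|k|^{-|\alpha|}$ there.

Rescale the ball of radius $|k|/2$ about $k$ to unit size. On it, use the interpolation inequality $\|G\|_{C^n}\le A_{N}\|G\|_{C^0}^{1-n/N}\|G\|_{C^N}^{n/N}$, with $N$ large. The result is
\begin{equation}
|\partial^\alpha G(k)|\le A_{\alpha,\epsilon}|k|^{2-\epsilon-|\alpha|},\qquad 0<|k|\le1/4 .
\label{eq:G}
\end{equation}

Let $\zeta$ be a smooth radial cutoff, equal to $1$ for $|k|\le1/8$ and to $0$ for $|k|\ge1/4$. On $\R^d$, with $\Phi=\Phi(|k|^2)$,
\begin{equation}
\zeta f=\Phi-(1-\zeta)\Phi+\zeta\Phi\,(e^G-1).
\label{eq:split}
\end{equation}
We take the inverse Fourier transform of each term at a point $x$ with $r=|x|\ge1$.

\emph{The main term.} Let $Y_m(|x|)$ be the Green function of $m^2-\Delta$ on $\R^d$. By Eq.~\ref{eq:cbf}, the transform of $\Phi(|k|^2)$ away from the origin is $-\nu_0$, where
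\begin{equation}
\nu_0(r)=\int m^2Y_m(r)\,\sigma(dm).
\label{eq:nu}
\end{equation}
The function $m^2Y_m(r)=m^dY_1(mr)$ is a radially decreasing probability density. Its mass outside radius $r/2$ is at most $A/(1+m^2r^2)$. Also, $\int(1+m^2r^2)^{-1}\sigma(dm)\le\Phi(r^{-2})$. Comparing the decreasing function $\nu_0$ with its integral gives
\begin{equation}
r^d\nu_0(r)+\sum_{|y|\ge r}\nu_0(|y|)\le A\,\Phi(r^{-2}).
\label{eq:nubound}
\end{equation}

\emph{The short-wavelength term.} The derivatives of order $d+4$ of $(1-\zeta)\Phi$ have $L^1$ norm at most $A\Phi(1)$. So its transform is at most $A\Phi(1)r^{-d-4}$, which is at most $Ar^{-d-2}\Phi(r^{-2})$.

\emph{The anisotropic term.} Cut $\zeta\Phi(e^G-1)$ smoothly into dyadic shells $|k|\asymp\rho$. On each shell, use Eq.~\ref{eq:G}, either directly or after $d+5$ integrations by parts. The transform is at most
\[
A_\epsilon\sum_{\rho}\rho^{d+2-\epsilon}\,\Phi(\rho^2)\,\min\{1,(\rho r)^{-d-5}\}.
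\]
Since $\Phi(\rho^2)\le\max\{1,\rho^2r^2\}\Phi(r^{-2})$, this is at most $A_\epsilon r^{-d-2+\epsilon}\Phi(r^{-2})$.

\emph{The rest of the torus.} The function $f(\bm\pi+k)$ has the same symmetries as $f$, and the same continuation property, Lemma~\ref{lem:rp}(ii). So the same analysis applies to $\zeta(k-\bm\pi)f(k)$. It produces $\nu_\pi$, the factor $e^{i\bm\pi\cdot x}$, and an error controlled by $\gamma_\pi$.

What remains of $f$ is smooth and periodic. By Lemma~\ref{lem:smooth}, its derivatives of order $d+4$ are at most $A\Phi(1)$, so it is bounded like the short-wavelength term. If $\Kn\succeq0$, the neighborhood of $\bm\pi$ can be included in this smooth part. Since $-\kappa$ is the transform of $f$, this proves Theorem~\ref{thm:shape}.

\emph{Summing.} Take $\epsilon=1/2$, and use Eqs.~\ref{eq:gamma} and \ref{eq:nubound} at both singular points. This gives
\[
\sum_{x\ne0}|u^{\top}K'_xu|\le A\,u^{\top}Q_0u\quad\text{for all }u .
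\]
Let $\mathbf 1_t$ be the unit waveform at time $t$. Apply the bound to $u_\pm=\mathbf 1_t/\sqrt{Q_0(t,t)}\pm\mathbf 1_s/\sqrt{Q_0(s,s)}$. The matrices $K'_x$ are symmetric, and $u_+^{\top}Q_0u_++u_-^{\top}Q_0u_-=4$. Polarization now gives Theorem~\ref{thm:sum}.

\onecolumngrid
\appendix

\section{Why the true links rank first}

Here we prove Theorem~\ref{thm:rank}. Write $k=(a,p)$. By Lemma~\ref{lem:rp}(iii) and Fact 1, for each $p$ the function $f(a,p)$ has the form of Eq.~\ref{eq:cbf} in the variable $s=\sin^2(a/2)=\frac12-\frac14(e^{ia}+e^{-ia})$. Each term $s/(s+m^2)$ equals $1$ minus a positive multiple of $P_\lambda(a)$, where $\lambda\in(0,1)$ solves $(1-\lambda)^2=4\lambda m^2$.

Let $-q_n(p)$ be the $n$th Fourier coefficient of $f$ in $a$. For $n\ge1$, it follows that $q_n(p)=\int_{[0,1)}\lambda^{n-1}\mu_p(d\lambda)$ for a positive measure $\mu_p$. Thus $q_1\ge q_2\ge\dots\ge0$, and $q_1>q_2$ wherever $q_1>0$. Also,
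\[
\kappa(n,y)=\int\cos(p\cdot y)\,q_n(p)\,\frac{dp}{(2\pi)^{d-1}} .
\]
If $q_1=0$ almost everywhere, then $\kappa$ vanishes identically, by cubic symmetry. Otherwise, $|\kappa(n,y)|<\kappa(1,0)$ both when $n\ge2$ and when $n=1$, $y\ne0$. Up to symmetry, these cases cover every $x$ with $|x|>1$.

\section{The Ising network}\label{app:ising}

Here we prove the Corollary, using the following published results.
\begin{itemize}
\item In the state obtained by clamping to $+1$, $C_x\ge0$ and $C_x\to0$ as $|x|\to\infty$ \cite{FV}.
\item At the critical point in $d\geq3$, the mean vanishes \cite{ADS} and $C_x\ge|x|^{1-d}/A$ \cite{Simon,MMS}.
\item At the critical point in $d=2$, $C_x\asymp|x|^{-1/4}$ \cite{Wu,MMS}.
\end{itemize}
The first shows that $S$ has no atoms. Take $u=1$. By Methods C and E, $\hat C(k)\asymp1/\Phi(|k|^2)$ on all of $[-\pi,\pi]^d\setminus\{0\}$.

\subsection{Upper bounds}

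Put $J(\rho)=\int_{|k|\le\rho}dk/\Phi(|k|^2)$. We first show that
\begin{equation}
\chi_r\asymp r^dJ(1/r),\qquad r\ge1 .
\label{eq:chi}
\end{equation}
Let $W_n(x)=\prod_j(1-|x_j|/n)_+$. Its transform, the Fej\'er kernel, is nonnegative, is at most $n^d$, and has mean $1$.

For $n=\lceil2r\rceil$, we have $\chi_r\le2^d\sum_xW_n(x)C_x$. By Parseval's identity and the monotonicity of $\Phi$, this is at most $A[r^dJ(1/r)+1/\Phi(r^{-2})]\le Ar^dJ(1/r)$. For $n=\lceil r/\sqrt d\,\rceil$, we have $\chi_r\ge\sum_xW_n(x)C_x$, and the Fej\'er kernel is at least $r^d/A$ on $|k|\le1/r$. This proves Eq.~\ref{eq:chi}.

For $|k|\le1/r$, Eq.~\ref{eq:cbfbounds} gives $\Phi(|k|^2)\ge r^2|k|^2\Phi(r^{-2})$. When $d\ge3$, the function $|k|^{-2}$ is locally integrable, so Eq.~\ref{eq:chi} gives $\gamma_0(r)\le A/\chi_r$. Part (a) now follows from Theorem~\ref{thm:shape}, together with $\chi_r\ge r/A$ at the critical point.

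\subsection{The exact tail}

In this subsection, constants may depend on the assumed bounds $\chi_r\asymp r^{2-\eta}$. By Eq.~\ref{eq:chi}, $J(\rho)\asymp\rho^{d-2+\eta}$. Since $\Phi$ is nondecreasing,
\[
\frac{J(L\rho)-J(\rho)}{A(L\rho)^d}\le\frac1{\Phi(\rho^2)}\le\frac{AJ(\rho)}{\rho^d}.
\]
For a large fixed $L$, we have $J(L\rho)\ge2J(\rho)$ for all small $\rho$. Hence $\Phi(\rho^2)\asymp\rho^{2-\eta}$. It follows that $b_0=0$ in Eq.~\ref{eq:cbf}, and that $\sigma((0,\rho])\le2\Phi(\rho^2)\le A\rho^{2-\eta}$ for $\rho\le1$.

Now let $L$ be a new large constant. Together, the term $b_1\rho^2$ and the masses $m\notin[\rho/L,L\rho]$ contribute at most
\[
A\big(L^{-(2-\eta)}+L^{-\eta}\big)\rho^{2-\eta}+A\rho^2
\]
to $\Phi(\rho^2)$. So for large $L$ and small $\rho$, $\sigma([\rho/L,L\rho])\ge\rho^{2-\eta}/A$.

Take $\rho=1/r$. On this range of $m$, $m^dY_1(mr)$ is at least a constant times $r^{-d}$. Equations~\ref{eq:nu} and \ref{eq:nubound} then give $\nu_0(r)\asymp r^{-d-2+\eta}$. The remainder $E$ is smaller by a factor $O(r^{-2+\epsilon})$. This proves part (b). The critical planar model has $\eta=1/4$.

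\subsection{Finite windows}

By Theorem~\ref{thm:sum}, the series $Z=\sum_xQ_xv_x$ converges absolutely. Since $S$ has no singular part, $\mathrm{Cov}(Z,v_y)=\delta_{0y}$. Let $(Q^R_x)$ be the origin's row of the inverse covariance of the window, extended by zero. Then $Z^R=\sum_xQ^R_xv_x$ is the orthogonal projection of $Z$ onto the span of the signals in the window. So it is at least as close to $Z$ as the truncated series is. With $C\succeq cI$ and part (a),
\[
c\sum_x|Q_x-Q^R_x|^2\le\mathrm{Var}(Z-Z^R)\le\Big(\sum_{|x|>R}|Q_x|\Big)^2\le\frac{A}{R^2}.
\]
At the critical point, $c$ depends only on $d$. This proves part (c).

\subsection{Isotropy of the correlations}

The reciprocal of a function with positive real part also has positive real part. So Fact 1 shows that $s/\Phi(s)$ has the form of Eq.~\ref{eq:cbf}. That is,
\[
\frac1{\Phi(s)}=b+\int_{[0,\infty)}\frac{\sigma'(dm)}{s+m^2},
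\]
with $b\geq0$ and $\sigma'$ a positive measure. Away from the origin, the transform of $1/\Phi(|k|^2)$ is therefore $g(r)=\int Y_m(r)\,\sigma'(dm)$.

Split $\hat C=e^{-G}/\Phi$ as in Eq.~\ref{eq:split}. The short-wavelength and smooth parts contribute $O(|x|^{-d-4})$. Since $1/\Phi(s)\le A/s$ for $s\le1$, Eq.~\ref{eq:G} bounds the derivatives of $\zeta(e^{-G}-1)/\Phi$ by $A_{\alpha,\epsilon}|k|^{-\epsilon-|\alpha|}$. The same dyadic sum as before gives
\[
C_x=g(|x|)+O(|x|^{-d+\epsilon}).
\]
With $C_x\ge|x|^{1-d}/A$, this is the first claim of part (d).

Finally, $Y_m(r)$ is a positive mixture of the exponentials $e^{-r\sqrt{m^2+|p|^2}}$, $p\in\R^{d-1}$. So $g$ is decreasing and log-convex. It is also bounded below by a power of $r$. Hence, for large $r$,
\[
0\le-\frac{g'(r)}{g(r)}\le\frac2r\log\frac{g(r/2)}{g(r)}\le\frac{A\log r}{r}.
\]
Thus $g(r)/g(r')\to1$ when $r\to\infty$ with $r-r'$ bounded, which completes part (d).

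\end{document}
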